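# Convergence Rates for Greedy Kaczmarz Algorithms Beyond the Hoffman Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Kaczmarz methods solve linear equalities and inequalities by repeatedly projecting onto the most violated constraint. Nutini et al. (2016) showed that $O(\sigma_0^{-2}\log(1/\epsilon))$ projections suffice, where $\sigma_0$ is a Hoffman constant. A single bad direction can make this constant arbitrarily small. We replace it by a constant $\sigma_\ell\ge\sigma_0$ whose error bound may fail near an unknown affine subspace of dimension $\ell$. With $\kappa=3\sigma_\ell/\sigma_0$, we give a deterministic method that stores $O((\ell+1)\log\kappa)$ vectors and uses
$$O\big((\ell+1)^2\,\sigma_\ell^{-2}\log\kappa\,\log(\kappa/\epsilon)\big)$$
ordinary greedy projections. For equalities, a simpler method uses $O(\sigma_\ell^{-2}(\ell\log\kappa+\log(1/\epsilon)))$ projections. Both results hold for every $\ell$ and recover the earlier bound at $\ell=0$. For larger $\ell$, the Hoffman constant enters only through logarithms.

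## 1 Kaczmarz Method

Large systems of linear constraints arise throughout machine learning and imaging. The Kaczmarz method solves them by projecting onto one constraint at a time, so it needs little memory and makes good use of sparsity. Its speed depends on the rule that selects the constraint.

Strohmer and Vershynin (2009) proved a linear rate for random selection. Greedy selection goes back to Agmon (1954) and Motzkin and Schoenberg (1954). Nutini et al. (2016) showed that the greedy *maximum distance* (MD) rule contracts the squared distance to the solution set by $1-\sigma_0^2$, where $\sigma_0$ is an $\infty$-norm Hoffman (1952) constant. This is at least as good as their bounds for the uniform, non-uniform and maximum residual rules. Later work refined and extended the analysis (De Loera et al., 2017; Bai and Wu, 2018; Haddock and Ma, 2021; Gower et al., 2021; Su et al., 2023), and acceleration improves the rate of random selection (Lee and Sidford, 2013; Liu and Wright, 2016). All of these worst-case bounds grow polynomially with the reciprocal of a Hoffman constant or of the smallest singular value.

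Finer bounds exist for equalities. Dereziński et al. (2025) remove the effect of *large* outlying singular values. Ke and Luo (2026) handle nearly singular systems using an approximate kernel defined by a given splitting of the rows. Conjugate gradients pays only logarithmically for a few small eigenvalues (Axelsson and Lindskog, 1986), but the proof needs a fixed linear iteration, which excludes both greedy selection and inequalities. For inequalities, cutting-plane and rescaling methods (Betke, 2004; Dunagan and Vempala, 2008) depend logarithmically on conditioning, but use memory quadratic in the dimension.

In this work we show that greedy projections can detect and remove the bad directions themselves, using a number of stored vectors proportional to the number of such directions, up to a logarithm. To our knowledge, this is the first rate of this type for greedy selection or for linear inequalities.

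Section 2 defines the new constants, Section 3 gives the algorithm, and Section 4 states the rates. Section 5 identifies the ideas borrowed from rescaling and Krylov methods. Section 6 works out an example, and Section 7 treats other greedy rules and acceleration. Proofs are in the appendix.

## 2 Problems of Interest

We consider a consistent system
$$a_i^\top x\le b_i\quad(i\in I_\le),\qquad a_i^\top x=b_i\quad(i\in I_=),$$
where the $a_i^\top$ are the non-zero rows of an $m\times n$ matrix $A$. Moving along the null space of $A$ changes nothing. We therefore take $x^0$ in the row space $\mathcal X$ and work inside $\mathcal X$ throughout.

Let $S\subseteq\mathcal X$ be the solution set, let $d$ denote Euclidean distance, and let $F(x)$ be the largest distance from $x$ to one of the $m$ constraint sets. The Hoffman constant $\sigma_0\in(0,1]$ is the largest number such that $\sigma_0\,d(x,S)\le F(x)$ for all $x$. Nutini et al. (2016) denote it by $\sigma(\bar A,\infty)$, where $\bar A$ is $A$ with normalized rows.

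We call a pair $(\ell,\sigma)$ with $0<\sigma\le1$ **admissible** if some affine subspace $\mathcal U\subseteq\mathcal X$ of dimension at most $\ell$ meets $S$ and satisfies
$$\sigma\,d(x,\,S\cup\mathcal U)\le F(x)\qquad\text{for all }x\in\mathcal X.\tag{1}$$
Thus a nearly feasible point must be close either to a solution or to $\mathcal U$. Let $\sigma_\ell$ be the supremum of the admissible values of $\sigma$. This agrees with the Hoffman constant when $\ell=0$, and
$$\sigma_0\le\sigma_1\le\dots\le\sigma_{\operatorname{rank}A}=1.$$
Since $(\ell,\sigma_\ell/2)$ is admissible, our $O(\cdot)$ bounds can be read with $\sigma=\sigma_\ell$. The algorithms are never given $\mathcal U$.

These constants ignore small singular values. Let $s_1(A)\le s_2(A)\le\cdots$ be the non-zero singular values of $A$. For equalities we have $S=\{x^*\}$ and $F(x)\ge\|A(x-x^*)\|/\|A\|_F$. Taking $\mathcal U-x^*$ to be the span of the first $\ell$ right singular vectors gives
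$$\sigma_\ell\ge s_{\ell+1}(A)/\|A\|_F.$$

The same happens for inequalities with nearly collinear features. Suppose $Bx\le b$ has unit rows, a unique solution and Hoffman constant $\tau$. Let $A=B\Lambda$ with $\Lambda$ invertible and $\|\Lambda\|\le1$. Then $F(x)\ge\tau\|\Lambda(x-x^*)\|$ for the system $Ax\le b$, so $\sigma_\ell\ge\tau\, s_{\ell+1}(\Lambda)$. Section 6 gives an example where $S$ is full-dimensional.

## 3 Greedy Kaczmarz Algorithm with Stretching

An MD step projects $x^k$ onto the farthest constraint set. The step has length $F(x^k)$, and
$$\|x^{k+1}-s\|^2\le\|x^k-s\|^2-F(x^k)^2\qquad\text{for all }s\in S,\tag{2}$$
with equality for equality constraints. This gives the rate of Nutini et al. (2016),
$$d(x^k,S)^2\le(1-\sigma_0^2)^k\,d(x^0,S)^2.\tag{3}$$

A better selection rule cannot remove $\sigma_0^{-2}$ from the iteration count. For any system of equalities, choose a unit vector $v\in\mathcal X$ with $\|\bar Av\|_\infty=\sigma_0$ and start at $x^*+v$. Under any rule the squared step lengths sum to at most $1$, and a step of length $\lambda$ moves at most $\sigma_0\lambda$ along $v$. By Cauchy–Schwarz,
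$$\|x^k-x^*\|\ge1-\sigma_0\sqrt k.\tag{4}$$
We therefore keep the MD step as it is, and choose the points from which short runs of it are started.

### 3.1 Greedy Probes

Fix $K=\lceil16/\sigma^2\rceil$. The routine $\operatorname{Probe}(x,\rho)$ generates MD iterates $z^0=x,z^1,\dots$ and stops at the first $k$ where one of the following tests, checked in order, succeeds:

- If $\|z^k-x\|>2\rho$ or $k=K$, return the **cut** $u=(z^k-x)/\|z^k-x\|$.
- If $F(z^k)\le\sigma\rho/4$, return the **point** $z=z^k$.

In Appendix A we show that the output is well defined and satisfies
$$\text{cut: }\ u^\top(s-x)\ge\rho\ \text{ for all }s\in S;\qquad\text{point: }\ \|z-x\|\le2\rho,\ \ F(z)\le\sigma\rho/4.\tag{5}$$

### 3.2 Stretching

By (1), a nearly feasible point that has a deep cut must be close to $\mathcal U$. Whenever we find such a point, we double the length of our search region in its direction.

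The inputs are $x^0$, $\sigma$, a bound $R\ge d(x^0,S)$, and a tolerance $\eta\in(0,1/6]$. Shift and scale so that $x^0=0$ and $R=1$. The method maintains:

- a matrix $H$, initially $I$, which defines the norm $|x|=(x^\top H^{-1}x)^{1/2}$;
- a set $G$, initially $\mathcal X$ and later a halfspace.

Let $T$ be the number of updates made to $H$ so far, and let $W$ be the range of $H-I$. The method repeats the following *phase*.

1. Let $q$ minimize $|\cdot|$ over $G$. Set
$$\rho=\max\{|q|/6,\ \eta\},\qquad D=\{q+w:\ w\in W,\ |w|\le\rho\},\qquad C=G.$$

2. Repeat the following $4T+1$ times, or until $D$ is empty. Let $x$ be the centroid of $D$. If $\|x\|\ge1+\rho$, take the cut $u=-x/\|x\|$. Otherwise call $\operatorname{Probe}(x,\rho)$, and go to Step 4 if it returns a point. Given the cut $u$, set
$$D\leftarrow D\cap\{y:u^\top(y-x)>0\},\qquad C\leftarrow C\cap\{y:u^\top(y-x)\ge\rho\}.$$

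3. **Advance.** Let $q'$ minimize $|\cdot|$ over $C$. Set $G\leftarrow\{y:q'^\top H^{-1}(y-q')\ge0\}$ and end the phase.

4. **Stretch.** Let $z_0$ be the returned point. For $i=0,1,\dots$, halt and output $z_i$ if $F(z_i)\le\sigma\eta$. Otherwise call $\operatorname{Probe}(z_i,2^{-i-1}\rho)$. If it returns a point, call that point $z_{i+1}$ and continue. If it returns a cut, end the phase with the update
$$H\leftarrow H+3\,z_iz_i^\top/|z_i|^2.$$

### 3.3 Efficient Calculations for Sparse $A$

The matrix $H$ plays no part inside a probe, so the max-heap implementation of Nutini et al. (2016) applies unchanged. If $A$ has at most $c$ non-zeros per column and $r$ per row, an MD step costs $O(cr\log m)$, including the update of $\|z^k-x\|^2$.

We store $H$ through its $T$ rank-one terms, and a phase holds at most $4T+1$ cuts. Each query costs a further $O(\operatorname{nnz}(A)+n(T+1))$ to form $x$, rebuild the heap and update the inner products between stored vectors.

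The remaining work consists of geometric problems with $O(T+1)$ variables and constraints, which we assume are solved exactly. We use centroids to keep the proof short. The polynomial-time inscribed-ellipsoid rule of Tarasov et al. (1988) can be used instead, with a larger constant in the number of cuts.

## 4 Analyzing the Algorithm

Throughout, $(\ell,\sigma)$ is admissible and $\kappa$ is any number with $\kappa\ge\max\{3,\sigma/\sigma_0\}$. Logarithms are natural and implied constants are absolute.

### 4.1 Equalities and Inequalities

In Appendix B we prove our main result.

**Theorem 1.** *Consider any consistent system of linear equalities and inequalities.*

*(a) The method of Section 3.2 outputs a point with $F(x)\le\sigma\eta R$ after*
$$O\!\left(\frac{(\ell+1)^2}{\sigma^2}\log^2\frac1\eta\right)$$
*MD steps, and stores $O((\ell+1)\log(1/\eta))$ vectors.*

*(b) Given $\sigma$, $\kappa$ and $\epsilon\in(0,1)$, a restarted version outputs a point with $d(x,S)\le\epsilon\,d(x^0,S)$ after*
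$$O\!\left(\frac{(\ell+1)^2}{\sigma^2}\,\log\kappa\,\log\frac\kappa\epsilon\right)\tag{6}$$
*MD steps, and stores $O((\ell+1)\log\kappa)$ vectors.*

Part (a) does not involve the Hoffman constant at all. In part (b), the choice $\ell=0$, $\sigma=\sigma_0$, $\kappa=3$ recovers the iteration count of (3). The bound improves on (3) as soon as $\sigma_\ell/\sigma_0$ exceeds $\ell+1$ by a logarithmic factor for some $\ell$.

The method does not use $\ell$. Every $\sigma\in(0,1]$ is a valid input, and the theorem applies with the smallest $\ell$ that makes it admissible.

### 4.2 Tighter Analysis for Equalities

For equalities, (2) is an identity. A run of MD steps with displacement $v=z^k-z^0$ therefore reveals
$$v^\top(x^*-z^0)=\tfrac12\Big(\|v\|^2+\sum_{i<k}F(z^i)^2\Big),\tag{7}$$
and an orthogonal projection can replace the cutting planes. Set $y_0=x^0$ and $Z_0=\{0\}$. In round $j=0,1,\dots$:

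1. Take $K$ MD steps $z^0=y_j,\dots,z^K$. Let $\hat z_j$ minimize $F$ among $z^0,\dots,z^{K-1}$.
2. Set $Z_{j+1}=Z_j+\operatorname{span}\{\hat z_j-y_j,\ z^K-y_j\}$.
3. Let $y_{j+1}$ be the point of $x^0+Z_{j+1}$ closest to $x^*$.

Step 3 costs $O(n(j+1))$ using (7) and Gram–Schmidt. It never increases the error, so (3) continues to hold. In Appendix C we prove the following multi-step bound.

**Theorem 2.** *Consider a consistent system of equalities. Let $M$ be positive definite on $\mathcal X$, with eigenvalues $\mu_1\le\mu_2\le\cdots$, and suppose $v^\top Mv\le\|\bar Av\|_\infty^2$ on $\mathcal X$. For every $K\ge1$ and $1\le t<\operatorname{rank}A$,*
$$\|y_t-x^*\|^2\le\left(2\left[\prod_{i=1}^t\Big(1+\frac1{K\mu_i}\Big)^{1/t}-1\right]\right)^{t}\|x^0-x^*\|^2,\tag{8}$$
*and $y_t=x^*$ for $t\ge\operatorname{rank}A$. In particular, with $K=\lceil16/\sigma^2\rceil$,*
$$\|y_t-x^*\|^2\le2^{-t}\|x^0-x^*\|^2\qquad\text{for all }t\ge20\,\ell\log\kappa.\tag{9}$$

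We may take $M=A^\top A/\|A\|_F^2$ in (8). The contraction factor then involves the $t$ smallest singular values and improves as $t$ grows. Restarting every $\max\{1,\lceil20\ell\log\kappa\rceil\}$ rounds preserves the rate in (9) and bounds the memory. Table 1 collects the results.

**Table 1: Comparison of Convergence Rates** (up to constants, for $\epsilon\le1/2$)

| Bound | Constraints | MD steps | Stored vectors |
|---|---|---|---|
| Nutini et al. (2016) | $=$ and $\le$ | $\sigma_0^{-2}\log(1/\epsilon)$ | $1$ |
| Theorem 1 | $=$ and $\le$ | $(\ell+1)^2\sigma_\ell^{-2}\log\kappa\log(\kappa/\epsilon)$ | $(\ell+1)\log\kappa$ |
| Theorem 2 | $=$ | $\sigma_\ell^{-2}(\ell\log\kappa+\log(1/\epsilon))$ | $1+\ell\log\kappa$ |

## 5 Kaczmarz, Rescaling, and Krylov Methods

Several ingredients of Theorem 1 are known. Chubanov (2012) derives new valid inequalities from relaxation steps. The advance step is a projection in the style of Haugazeau (1968). Rank-one changes of metric with a volume potential are standard in rescaling methods (Betke, 2004; Dunagan and Vempala, 2008). Blanchard et al. (2023) save memory by applying cutting planes to blocks of variables.

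What is new is condition (1), together with a test that only allows stretching close to the span of $\mathcal U$. This lets us measure volume in $\ell+1$ dimensions rather than $n$. A full-dimensional cutting-plane method may need fewer oracle calls, but it uses quadratic memory and dense linear algebra at each call.

The method of Section 4.2 is a variant of the affine search of Rieger (2022), which builds on Gearhart and Koshy (1989) and Tam (2021). Identity (7) comes from this line of work. With cyclic sweeps that search is a Krylov method (Hegland and Rieger, 2023), but greedy steps are nonlinear and this interpretation is lost. Du et al. (2020) use greedy steps inside flexible GMRES and prove a residual-minimization property, without a rate like (9). The form of (8) resembles the determinant bound of Kaporin (1994) for conjugate gradients. Our proof uses no polynomial representation of the iterates.

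## 6 Example: A Thin Cone

Let $n\ge2$ and $0<\theta\le1/\sqrt n$. Write $x=(x',x_n)$ and consider
$$\pm x_i-\theta x_n\le0,\qquad i=1,\dots,n-1.$$
Here $F(x)=(\|x'\|_\infty-\theta x_n)^+/\sqrt{1+\theta^2}$. Let $\mathcal U$ be the axis $\{x'=0\}$.

- If $x_n\ge0$, clipping the entries of $x'$ to $[-\theta x_n,\theta x_n]$ gives $d(x,S)\le\sqrt{2n}\,F(x)$.
- If $x_n<0$, then $d(x,\mathcal U)=\|x'\|\le\sqrt{2n}\,F(x)$ and $d(x,S)\le\|x\|\le\sqrt2\,F(x)/\theta$.

So $(1,1/\sqrt{2n})$ is admissible and $\sigma_0\ge\theta/\sqrt2$, and we may take $\kappa=3/\theta$.

Start at $x^0=(0,-1)$, where $d(x^0,S)=1$ and $F(x^0)\le\theta$. Every normalized row has last entry at most $\theta$ in magnitude, and $S\subseteq\{x_n\ge0\}$. The argument for (4) gives $d(x^k,S)\ge1-\theta\sqrt k$ under every selection rule. Halving the distance therefore takes
$$\text{at least }\frac1{4\theta^2}\text{ plain projections},\qquad\text{but only }O\!\big(n\log^2(3/\theta)\big)\text{ with Theorem 1}.$$
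The latter stores $O(\log(3/\theta))$ vectors. The method is invariant under rigid motions, so the bound also holds when the apex and axis are hidden by a translation and rotation.

## 7 Approximate Greedy Rules and Acceleration

### 7.1 Other Greedy Rules

Apart from the error bounds, the proofs use $F(x)$ only as the length of the step taken from $x$. They therefore apply to any deterministic rule, with $F$ replaced by that rule's step length.

A rule that attains a fraction $\gamma$ of the maximum distance satisfies (6) and (9) with $\sigma$ and $\sigma_0$ both multiplied by $\gamma$. For the maximum residual rule, the step length is at least the largest unnormalized violation divided by $\max_i\|a_i\|$, and we can define the constants using this quantity.

### 7.2 Accelerated Probes

The proof of Theorem 1(a) uses probes only through (5), and makes $O((\ell+1)^2\log^2(1/\eta))$ of them. In Appendix D we give two other implementations:

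- A probe can be carried out with $O(\sigma^{-1}\sqrt{\log(2m)})$ products with $A$ and $A^\top$.
- If $F$ is replaced in (1) and (5) by the Euclidean norm of the normalized violations, a probe can be carried out with $O(m\sigma^{-1}\log(2m/\sigma))$ expected row operations.

For equalities, the second version has $\sigma=\min\{1,s_{\ell+1}(\bar A)\}$. Up to logarithms, it replaces the $m/s_1(\bar A)$ row operations of accelerated randomized Kaczmarz (Liu and Wright, 2016) by $(\ell+1)^2\,(m+m/s_{\ell+1}(\bar A))$. Thus the gain from stretching combines with the gain from acceleration.

## 8 Discussion

We have shown that a few stored vectors allow greedy Kaczmarz methods to converge at a rate governed by $\sigma_\ell$, with only polylogarithmic dependence on the Hoffman constant. By (4), this is impossible with projections alone. There is no gain when the constants $\sigma_\ell$ grow slowly with $\ell$.

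Our analysis assumes exact arithmetic and consistent data. We have not optimized the constants or tested the methods numerically. We do not know whether the factor $(\ell+1)^2$ for inequalities can be made linear, as it is for equalities.

## Appendix A: Greedy Probes

The guarantee for a returned point is immediate from the tests. Suppose the probe returns a cut at step $k$, so that $k\ge1$. Set $v=z^k-x$ and $\Delta^2=\sum_{i<k}F(z^i)^2$. The second test failed at all earlier steps, so $\Delta^2>k\sigma^2\rho^2/16$.

Summing (2) and expanding gives
$$2v^\top(s-x)\ge\|v\|^2+\Delta^2\qquad\text{for all }s\in S.$$
Hence $v\ne0$, and
$$u^\top(s-x)\ge\frac{\|v\|^2+\Delta^2}{2\|v\|}\ge\max\{\|v\|/2,\ \Delta\}.$$
Either $\|v\|>2\rho$, or $k=K$ and $\Delta>\rho$. This proves (5). ∎

## Appendix B: Equalities and Inequalities

We use the normalization $x^0=0$, $R=1$, and fix $x^*\in S$ with $\|x^*\|\le1$.

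### Invariants

Since $H\succeq I$, we have $|x|\le\|x\|$. The matrix $H$ preserves $W$ and is the identity on $W^\perp$. So these subspaces are orthogonal in both inner products, and the two norms agree on $W^\perp$.

By the Sherman–Morrison formula, stretching at $z$ changes the norm to
$$|x|_{\rm new}^2=|x|^2-\frac34\,\frac{(x^\top H^{-1}z)^2}{|z|^2}\ \ge\ \frac14|x|^2.\tag{10}$$
It also multiplies $\det H$ by $4$, so $\det H=4^T$.

Every cut in Step 2 satisfies $u^\top(x^*-x)\ge\rho$. For probes this is (5). For $u=-x/\|x\|$ it follows from $u^\top(x^*-x)\ge\|x\|-1$. In Step 3, the optimality condition for $q'$ says that the new $G$ contains $C$. By induction, $x^*\in C\subseteq G$ in every phase. Consequently $|q|\le|x^*|\le1$ and $\rho\le1/6$.

### Advances

We claim that at Step 3,
$$|y-q|>\rho/2\qquad\text{for all }y\in C.\tag{11}$$
Suppose instead that $y\in C$ and $|y-q|\le\rho/2$. Write $y-q=w+v$ with $w\in W$ and $v\in W^\perp$. Then $|w|\le\rho/2$ and $\|v\|\le\rho/2$. Consider the Euclidean ball
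$$\mathcal B=\{q+w+w':\ w'\in W,\ \|w'\|\le\rho/2\}.$$
It lies in the initial $D$, because $|w+w'|\le\rho$. Every $y'\in\mathcal B$ has $\|y'-y\|\le\rho/\sqrt2$. So for each cut $u$ made at a centroid $x$ in this phase,
$$u^\top(y'-x)\ge\rho-\rho/\sqrt2>0.$$
Thus $\mathcal B$ lies in the final $D$.

If the final $D$ is empty, this is a contradiction. That covers $T=0$, and also any phase with a cut orthogonal to $W$.

Otherwise, $4T+1$ hyperplanes of $q+W$ were passed through successive centroids. By the theorem of Grünbaum (1960), either side of a hyperplane through the centroid of a convex body holds at most a fraction $1-1/e$ of its volume. The final $D$ therefore has at most a fraction $(1-1/e)^{4T+1}<4^{-T}$ of the initial volume. But the fraction occupied by $\mathcal B$ is
$$2^{-\dim W}(\det H)^{-1/2}\ge4^{-T},$$
which is again a contradiction. This proves (11).

Since $q$ minimizes the norm over $G$ and $q'\in G$, we have $q^\top H^{-1}(q'-q)\ge0$. Hence
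$$|q'|^2\ge|q|^2+|q'-q|^2\ge|q|^2+\rho^2/4.\tag{12}$$
The point $q'$ minimizes the norm over the new $G$, so it is the next value of $q$.

### Stretches

Suppose the method stretches at $z=z_i$, following a probe at the centroid $x$. By (5) and the failure of the halting test,
$$\sigma\eta<F(z)\le2^{-i}\sigma\rho/4.$$
So $\rho>4\eta$, and therefore $|q|=6\rho$.

By (1), $d(z,S\cup\mathcal U)\le2^{-i}\rho/4$. The cut returned at $z$ shows that $d(z,S)\ge2^{-i}\rho/2$. The nearby set must be $\mathcal U$, so $d(z,\mathcal U)\le\rho/4$.

Summing the displacements in (5) gives $\|z-x\|\le4\rho$. Hence $|z|\ge|q|-|x-q|-4\rho\ge\rho$, which also shows that the update is well defined. Since $x$ was probed, $\|x\|<1+\rho$, and so $\|z\|<2$. Together these give
$$d(z,\mathcal U)\le\frac{|z|}4,\qquad\frac{3\|z\|^2}{|z|^2}\le\frac1{\eta^2}.\tag{13}$$

Let $V$ be the linear span of $\mathcal U$ and $p=\dim V\le\ell+1$. If a stretch occurs, then $p\ge1$ by (13). Let the columns of $Q$ be a Euclidean orthonormal basis of $V$, and define
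$$\Phi=\det(Q^\top H^{-1}Q),$$
which is initially $1$. For $g=Q^\top H^{-1}z$, the normal equations and (13) give
$$g^\top(Q^\top H^{-1}Q)^{-1}g=|z|^2-\min_{v\in V}|z-v|^2\ge\tfrac{15}{16}|z|^2.$$
By (10), a stretch subtracts $\frac34gg^\top/|z|^2$ from $Q^\top H^{-1}Q$. It therefore multiplies $\Phi$ by at most $1-\frac34\cdot\frac{15}{16}<\frac13$, and so $\Phi\le3^{-T}$.

For a lower bound we use the standard inequality $Q^\top H^{-1}Q\succeq(Q^\top HQ)^{-1}$. By (13), $\operatorname{tr}(Q^\top HQ)\le p+T/\eta^2$. The arithmetic–geometric mean inequality then gives
$$3^T\le\Phi^{-1}\le\det(Q^\top HQ)\le\Big(1+\frac T{p\eta^2}\Big)^p.$$
Put $\alpha=T/p$. If $\alpha\ge1$, then $3^\alpha\le(1+\alpha)/\eta^2\le2^\alpha/\eta^2$, so $\alpha\le5\log(1/\eta)$. This conclusion is trivial if $\alpha<1$. Thus at all times
$$T\le\bar T:=5(\ell+1)\log(1/\eta).\tag{14}$$

### Counting Steps

Let $\Psi=|q|^2+36\eta^2$. It starts at $36\eta^2$ and never exceeds $2$. Since $\rho^2\ge\Psi/72$, inequality (12) shows that an advance multiplies $\Psi$ by at least $1+1/288$. A stretch leaves $G$ unchanged, so by (10) it divides $\Psi$ by at most $4$. The number of advances is therefore at most
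$$289\big(\bar T\log4+2\log(1/\eta)\big)=O(\bar T).$$

There are thus $O(\bar T)$ phases, each making at most $4\bar T+1$ probes in Step 2. Step 4 is entered at most $\bar T+1$ times. It makes at most $\log_2(1/\eta)$ probes each time, because $F(z_i)\le2^{-i}\sigma/24$.

The method must therefore halt, after $O(\bar T^2)$ probes of at most $K=O(\sigma^{-2})$ steps each. It stores $O(\bar T)$ vectors. Undoing the scaling proves part (a).

### Restarting

First take $K$ MD steps from $x^0$, and let $x$ be the iterate with the smallest value of $F$. By (2), $F(x)\le\sigma\,d(x^0,S)$. If $F(x)=0$ we are done. Otherwise set $R=\kappa F(x)/\sigma$, so that
$$d(x,S)\le F(x)/\sigma_0\le R\le\kappa\,d(x^0,S).$$

Apply part (a) from $x$ with $\eta=\kappa^{-2}$. Its output is within $\sigma\eta R/\sigma_0\le R/\kappa$ of $S$, so we can repeat from that output with $R$ replaced by $R/\kappa$. After $\lceil\log(\kappa/\epsilon)/\log\kappa\rceil$ runs, the distance is at most $\epsilon\,d(x^0,S)$. Each run takes $O((\ell+1)^2\sigma^{-2}\log^2\kappa)$ steps and stores $O((\ell+1)\log\kappa)$ vectors. This proves part (b). ∎

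## Appendix C: Tighter Analysis for Equalities

Let $e_j=y_j-x^*$, so that $e_j\perp Z_j$. Assume $e_t\ne0$, since otherwise there is nothing to prove. Then no earlier $e_j$ is zero.

For $j<t$, the vector $e_j-e_{j+1}$ lies in $Z_{j+1}\cap Z_j^\perp$. Let $\delta_j$ be its length, so $\delta_j^2=\|e_j\|^2-\|e_{j+1}\|^2$. The last iterate $z^K$ of round $j$ lies in $x^0+Z_{j+1}$, so (2) gives
$$\delta_j^2\ge\sum_{k<K}F(z^k)^2\ge K\,F(\hat z_j)^2.\tag{15}$$
Also $\delta_j\ge F(y_j)>0$.

Define $u_j=(e_j-e_{j+1})/\delta_j$ for $j<t$, and set $\delta_t=\|e_t\|$ and $u_t=e_t/\delta_t$. The vectors $u_0,\dots,u_t$ are orthonormal in $\mathcal X$, which forces $t<\operatorname{rank}A$. Moreover, $u_j\perp Z_j$ and $e_j=\sum_{i\ge j}\delta_iu_i$.

For $j<t$, let $f_j=\hat z_j-x^*$. Then $f_j=e_{j+1}+g_j$ with $g_j\in Z_{j+1}$. Since $\|f_j\|\le\|e_j\|$,
$$\|g_j\|^2=\|f_j\|^2-\|e_{j+1}\|^2\le\delta_j^2.$$

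Consider the operators $N_j=KM+\sum_{i=1}^ju_iu_i^\top$ on $\mathcal X$. Using $f_j^\top Mf_j\le F(\hat z_j)^2$ and (15),
$$u_{j+1}^\top f_j=\delta_{j+1},\qquad f_j^\top N_jf_j=Kf_j^\top Mf_j+\sum_{i=1}^j(u_i^\top g_j)^2\le2\delta_j^2.$$
The matrix determinant lemma and Cauchy–Schwarz now give
$$\frac{\det N_{j+1}}{\det N_j}=1+u_{j+1}^\top N_j^{-1}u_{j+1}\ge1+\frac{(u_{j+1}^\top f_j)^2}{f_j^\top N_jf_j}\ge1+\frac{\delta_{j+1}^2}{2\delta_j^2}.\tag{16}$$
On the other hand, with $U=[u_1,\dots,u_t]$, eigenvalue interlacing gives
$$\frac{\det N_t}{\det N_0}=\det\big(I+U^\top(KM)^{-1}U\big)\le\Gamma_t:=\prod_{i=1}^t\Big(1+\frac1{K\mu_i}\Big).$$

Convexity of $\xi\mapsto\log(1+e^\xi)$ implies $\prod_j(1+\beta_j)^{1/t}\ge1+\prod_j\beta_j^{1/t}$ for any $t$ positive numbers $\beta_j$. Applying this to the product of (16) over $j<t$, the ratios telescope and we obtain
$$1+\tfrac12(\delta_t/\delta_0)^{2/t}\le\Gamma_t^{1/t}.$$
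Since $\delta_t=\|e_t\|$ and $\delta_0\le\|e_0\|$, this is (8).

For (9), note that $\mathcal U$ contains $x^*$. Let $\Pi$ be the orthogonal projector onto the complement of $\mathcal U-x^*$ in $\mathcal X$. By (1) and the Hoffman bound, we may take
$$M=\tfrac12\big(\sigma_0^2I+\sigma^2\Pi\big).$$
All its eigenvalues are at least $\sigma_0^2/2$, and all but at most $\ell$ are at least $\sigma^2/2$. With $K\ge16/\sigma^2$,
$$\Gamma_t\le(1+\kappa^2/8)^\ell(9/8)^t\le\kappa^{2\ell}(9/8)^t.$$
For $t\ge20\ell\log\kappa$ we get $\Gamma_t^{1/t}\le\frac98e^{1/10}<\frac54$, and (8) yields (9). ∎

## Appendix D: Accelerated Probes

Write the system as $Bx\le h$ with $m'\le2m$ unit rows, splitting each equality in two. Suppose $y\ge0$ satisfies
$$y^\top(Bx-h)>\rho\,\|B^\top y\|.\tag{17}$$
Every $s\in S$ has $-(B^\top y)^\top(s-x)\ge y^\top(Bx-h)>0$. So $B^\top y\ne0$, and $u=-B^\top y/\|B^\top y\|$ is a cut satisfying (5). Both methods below move from $x$ along combinations of rows, so they stay in $\mathcal X$.

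### Matrix–Vector Products

Consider the game with payoff $y^\top(Bz-h)$, where $\|z-x\|\le2\rho$ and $y$ lies in the probability simplex. The smoothing method of Nesterov (2005) returns a feasible pair with duality gap $O(\rho\sqrt{\log(2m)}/N)$ using $O(N)$ products. Choose $N$ so that the gap is at most $\sigma\rho/4$.

If $F(z)\le\sigma\rho/4$, return $z$. Otherwise the dual value $y^\top(Bx-h)-2\rho\|B^\top y\|$ is positive, and (17) holds.

### Row Operations

If some row is violated by at least $\rho$ at $x$, that row gives a cut. Otherwise set $\lambda=\sigma^2/32$ and
$$P(z)=\tfrac12\|z-x\|^2+\tfrac1{2\lambda}\|(Bz-h)^+\|^2.$$
This is a $1$-strongly convex term plus an average of $m'$ convex functions that are $L$-smooth, with $L=m'/\lambda$. For such objectives, the method of Allen-Zhu (2017) multiplies the expected suboptimality by $\zeta$ using $O((m'+\sqrt{m'L})\log(1/\zeta))$ component gradients.

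Here $P(x)\le L\rho^2/2$ and $\|\nabla P(z)\|^2\le4L\,(P(z)-\min P)$. Taking $\zeta=1/(4L^2)$ gives $\|\nabla P(z)\|\le\rho$ with probability at least $1/2$. We check this condition and repeat if it fails.

If $P(z)\le\rho^2$, then $\|z-x\|\le2\rho$ and $\|(Bz-h)^+\|\le\sigma\rho/4$, so we return $z$. Otherwise let $y=(Bz-h)^+/\lambda$. Expanding $\nabla P(z)=z-x+B^\top y$ gives
$$y^\top(Bx-h)-\tfrac12\|B^\top y\|^2-\tfrac\lambda2\|y\|^2=P(z)-\tfrac12\|\nabla P(z)\|^2>\tfrac12\rho^2.$$
Hence $y^\top(Bx-h)>\frac12(\rho^2+\|B^\top y\|^2)$, which implies (17). ∎
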